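\documentclass[10pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\tx}{\tilde x}
\newcommand{\nE}[1]{\|#1\|_{\E}}

\title{A Short Analysis of Stochastically Controlled Stochastic Gradient\\
for Convex and Non-convex Composition Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the SC-SCSG method of Liu, Liu, Hsieh and Tao for minimizing
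$\frac1n\sum_i F_i(\frac1n\sum_j G_j(x))$, and give a short proof of its query complexity in
the strongly convex, non-convex and mini-batch cases. The error of the estimated gradient is
split once, into a martingale difference and a small remainder. The strongly convex result then
follows by one induction. The non-convex result follows by adding two inequalities, with no
Lyapunov sequence and no auxiliary parameter to tune. The algorithm is unchanged and fewer
assumptions are used. The argument also repairs three steps of the original proof.
\end{abstract}

\section{Introduction}
This paper concerns the composition problem
\begin{equation}\label{eq:problem}
\min_{x\in\R^N} f(x)=F(G(x)),\qquad F=\frac1n\sum_{i=1}^nF_i,\qquad G=\frac1n\sum_{j=1}^nG_j,
\end{equation}
with outer components $F_i:\R^M\to\R$ and inner components $G_j:\R^N\to\R^M$. Problems of this
form arise in policy evaluation and in risk-averse learning \cite{wang,lian}. A \emph{query}
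returns one of $G_j(x)$, $\partial G_j(x)$ and $\nabla F_i(w)$.

When $n$ is large, even one evaluation of $G$ is expensive. The SC-SCSG method of Liu, Liu, Hsieh
and Tao \cite{source} therefore works in epochs, and estimates both $G$ and $\nabla f$ from random
batches, including at the snapshot point that opens each epoch. The estimated gradient is biased.
The analysis in \cite{source} proves separate bounds for the inner estimate, the bias, the mean
square error and its mini-batch version. In the non-convex case it then builds a Lyapunov function
$f(x_k)+c_k\|x_k-\tx\|^2$, solves a backward recursion for $c_k$, and tunes a free parameter $h$.
Shorter arguments are known for related methods, but they lose the rate when each step uses one
gradient sample (Table~\ref{tab}).

\begin{table}[h]
\centering
\begin{tabular}{|l|c|c|c|}
\hline
Argument & Recursive weights & Epoch length allowed & Queries\\ \hline
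Lyapunov function \cite{source,reddi} & yes & $\cO(\eta^{-3/2})$ & $\cO(m^{4/5}/\varepsilon)$\\ \hline
Mean square error only \cite{huo,lili} & no & $\cO(\eta^{-1})$ & $\cO(m/\varepsilon)$\\ \hline
This paper & no & $\cO(\eta^{-3/2})$ & $\cO(m^{4/5}/\varepsilon)$\\ \hline
\end{tabular}
\caption{What each type of argument gives for non-convex SC-SCSG with one gradient sample per
step. Here $\eta$ is the step size and $m=\min\{n,1/\varepsilon\}$.}
\label{tab}
\end{table}

Our proof has three parts.
\begin{itemize}
\item One decomposition (Lemma~\ref{lem:split}) replaces the four error bounds. The conditional
mean of the estimated gradient is never computed.
\item For strongly convex $f$, one induction over all iterations keeps the distance to the
minimizer below an explicit envelope (Theorem~\ref{thm:convex}). There is no recursion between
epochs to derive or solve.
\item For non-convex $f$, the accumulated distance from the snapshot is absorbed by a negative term
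already present in the descent inequality (Theorem~\ref{thm:nonconvex}). Only $f$ itself is
telescoped.
\end{itemize}

\subsection{Results}\label{sec:results}
We prove the following three bounds, which together form the main result of
\cite[Section~1.1]{source}.

\textbf{Convex function.} If $f$ is $\mu$-strongly convex and $L$ is the smoothness constant in
Assumption~\ref{as:smooth}, then SC-SCSG reaches $\E\|x-x^*\|^2\le\varepsilon$ with query complexity
\[
\cO\Big(\Big(\min\Big\{n,\frac1{\varepsilon\mu^2}\Big\}
+\frac{L^2}{\mu^2}\min\Big\{n,\frac1{\mu^2}\Big\}\Big)\log\frac1\varepsilon\Big).
\]

\textbf{Non-convex function.} It reaches $\E\|\nabla f(x)\|^2\le\varepsilon$ with query complexity
$\cO(\min\{\varepsilon^{-9/5},n^{4/5}/\varepsilon\})$.

\textbf{Mini-batch.} With $b$ gradient samples per step, the factor $L^2/\mu^2$ in the first bound
is divided by $b$, and the second bound is divided by $b^{1/5}$. This holds as long as the
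prescribed step size is $\cO(1/L)$. The restriction is not stated in \cite{source}, but it is
necessary (Section~\ref{sec:mini}).

In \cite{source} these bounds are deduced from two inequalities containing $h$, its Theorems~1
and~2. We do not use them. One variance term in them needs correction, and
Appendix~\ref{app:compare} shows that both corrected inequalities follow from our estimates, for
all parameter values and with the same constants.

\subsection{Related work}
Stochastic methods for compositions were developed by Wang, Fang and Liu \cite{wang}. Lian, Wang
and Liu \cite{lian} combined them with SVRG \cite{svrg} in the strongly convex case, and Liu, Liu
and Tao \cite{llt} obtained the non-convex rate $n^{4/5}/\varepsilon$. Sampling at the snapshot
comes from SCSG \cite{lei}. Methods with recursive estimators have since achieved better rates
\cite{zhang,yuan}, but those results do not apply to SC-SCSG. We claim no new rate.

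For non-convex SVRG with one sample per step, Reddi \textit{et al.} \cite{reddi} introduced the
Lyapunov sequence used in \cite{source}. Allen-Zhu and Hazan \cite{ah} instead divide each epoch
into sub-epochs, and Lei \textit{et al.} \cite{lei} make its length a geometric random variable.
The closest short analyses are those of Huo \textit{et al.} \cite{huo} for compositions and of Li
and Li \cite{lili} for finite sums. They measure the whole error by its mean square and need an
epoch length $K=\cO(\sqrt b/(L\eta))$. This is enough for large mini-batches, but for $b=1$ it
leads to order $1/\varepsilon$ epochs.

The devices we use are known. Keeping the negative term in the descent inequality is central to
\cite{lili,page}. Splitting a displacement into a martingale and a remainder, and absorbing it in
that term, is familiar from asynchronous SGD \cite{async}. Induction against a geometric envelope
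is used for delayed gradient methods in \cite{delay}. The comparison with an estimator that knows
$G$ exactly already occurs inside the proof of Lemma~5 of \cite{source}. Our contribution is to
keep that comparison as a decomposition of the random vector and to treat the snapshot as a delayed
iterate, so that these devices give the whole result.

Section~\ref{sec:prelim} lists the assumptions, and Section~\ref{sec:alg} gives the algorithm and
the decomposition. Sections~\ref{sec:convex} and~\ref{sec:nonconvex} treat the convex and
non-convex problems for general $b$. Section~\ref{sec:mini} discusses the choice of $b$, and
Section~\ref{sec:concl} concludes. Deferred proofs are in
Appendices~\ref{app:tool}--\ref{app:nonconvex}.

\section{Preliminaries}\label{sec:prelim}
We write $\|\cdot\|$ for the Euclidean norm and its operator norm, and
$\nE{X}=(\E\|X\|^2)^{1/2}$ for the $L^2$ norm of a random vector. A \emph{batch} $\cB$ of size
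$B<n$ consists of $B$ uniform samples from $[n]=\{1,\dots,n\}$, drawn with or without replacement.
A batch of size $n$ is $[n]$ itself. Put $\delta_B=\mathbb I(B<n)/B$. A batch in a subscript means
an average, as in $G_\cB=\frac1B\sum_{j\in\cB}G_j$. Finally, let
\[
p_{ij}(x,w)=(\partial G_j(x))^{\mathsf T}\nabla F_i(w).
\]
The average of $p_{ij}(x,G(x))$ over all pairs $(i,j)$ is $\nabla f(x)$. The following assumptions
hold throughout.

\begin{assumption}\label{as:lip}
For all $i,j,x$, we have $\|\partial G_j(x)\|\le B_G$, and $\nabla F_i$ is $L_F$-Lipschitz.
\end{assumption}
\begin{assumption}\label{as:smooth}
For all $i,j$, the map $x\mapsto p_{ij}(x,G(x))$ is $L$-Lipschitz. Hence so is $\nabla f$.
\end{assumption}
\begin{assumption}\label{as:var}
For all $x$,
\[
\frac1n\sum_j\|G_j(x)-G(x)\|^2\le H_1,\qquad
\frac1{n^2}\sum_{i,j}\|p_{ij}(x,G(x))-\nabla f(x)\|^2\le H_2 .
\]
\end{assumption}

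All three are assumed in \cite{source}, where $L$ is called $L_f$. We omit its further assumptions
that $\partial G_j$ is Lipschitz and that $\nabla F_i$ is bounded. The latter would make $\nabla f$
bounded, which rules out strong convexity on $\R^N$.

We take $B_G,L_F,L,H_2>0$ and $0<\varepsilon\le1/2$. As in \cite{source}, $\cO(\cdot)$ hides
$B_G,L_F,L,H_1,H_2$ and the initial error. It does not hide $n,\mu,\varepsilon$ or $b$.

\section{SC-SCSG for the composition problem}\label{sec:alg}
Algorithm~\ref{alg} is Algorithm~2 of \cite{source}, and its case $b=1$ is Algorithm~1 there. We
number the iterates consecutively across epochs. All draws are independent of one another.

\begin{algorithm}[h]
\caption{SC-SCSG \cite{source}}\label{alg}
\begin{algorithmic}
\Require $x_0$, step size $\eta>0$, positive integers $K,S,b$ and $A,D\le n$
\For{$s=0,\dots,S-1$}
\State Draw batches $\cD_1,\cD_2$ of size $D$, and let $\cD=\cD_2\times\cD_1$
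\State $\tx_s=x_{sK}$,\quad $\tilde G_s=G_{\cD_1}(\tx_s)$
\State Compute $p_\cD(\tx_s,\tilde G_s)=(\partial G_{\cD_1}(\tx_s))^{\mathsf T}\nabla F_{\cD_2}(\tilde G_s)$
\Comment{$3D$ queries with $\tilde G_s$}
\For{$t=sK,\dots,sK+K-1$}
\State Draw a batch $\cA$ of size $A$ and a list $\cI$ of $b$ independent uniform pairs $(i,j)\in[n]^2$
\State $\hat G_t=G_\cA(x_t)-G_\cA(\tx_s)+\tilde G_s$ \Comment{$2A$ queries}
\State $v_t=p_\cI(x_t,\hat G_t)-p_\cI(\tx_s,\tilde G_s)+p_\cD(\tx_s,\tilde G_s)$ \Comment{$4b$ queries}
\State $x_{t+1}=x_t-\eta v_t$
\EndFor
\EndFor
\State \textbf{Output:} $\tx_S=x_{SK}$ (convex case), or $\hat x$ drawn uniformly from $x_0,\dots,x_{SK-1}$ (non-convex case)
\end{algorithmic}
\end{algorithm}

Following \cite{source}, we measure query complexity by $S(D+KA)$. For $b=1$ this is the number of
queries up to an absolute factor. Section~\ref{sec:mini} accounts for the $4b$ queries per step
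when $b>1$.

\subsection{Technical tool}
We need the variance of an average over one batch and over a product of two batches. Both bounds
are standard.

\begin{lemma}\label{lem:sample}
(i) If the vectors $z_1,\dots,z_n$ have mean $\bar z$ and $\cB$ is a batch of size $B$, then
\[
\E\|z_\cB-\bar z\|^2\le\frac{\delta_B}n\sum_j\|z_j-\bar z\|^2\le\frac{\delta_B}n\sum_j\|z_j\|^2 .
\]
(ii) If the vectors $z_{ij}$, $i,j\in[n]$, sum to zero, then
$\E\|z_\cD\|^2\le\delta_D\,n^{-2}\sum_{i,j}\|z_{ij}\|^2$.
\end{lemma}

\subsection{Bounds for the estimated gradient}
The batch sizes $A$ and $D$ enter the analysis only through
\[
\alpha=B_G^2L_F\sqrt{\delta_A},\qquad \sigma=\sqrt{H\delta_D},\qquad
\text{where } H=\big(3B_GL_F\sqrt{H_1}+\sqrt{H_2}\big)^2 .
\]
For $t$ in epoch $s$, let $r_t=\nE{x_t-\tx_s}$. Let $\cF_t$ be generated by all draws that precede
the $\cA$ and $\cI$ of step $t$, including the current $\cD$.

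\begin{lemma}\label{lem:split}
We can write $v_t=\nabla f(x_t)+\xi_t+e_t$, where $\xi_t$ is $\cF_{t+1}$-measurable and
\[
\E[\xi_t\mid\cF_t]=0,\qquad \nE{\xi_t}\le \frac{Lr_t}{\sqrt b},\qquad \nE{e_t}\le\alpha r_t+\sigma .
\]
\end{lemma}

The vector $\xi_t$ is the ordinary SVRG noise. The remainder $e_t$ may be biased and correlated
with $\xi_t$, and we use only its size. The composition structure plays no further role.

\section{SC-SCSG for the convex composition problem}\label{sec:convex}
In this section $f$ is $\mu$-strongly convex with minimizer $x^*$, so $\mu\le L$. The components
need not be convex.

\subsection{Convergence analysis}
Consider an envelope that halves every $K$ steps. The snapshot is fewer than $K$ steps old. So if
the distances to $x^*$ have stayed below the envelope, then $r_t$ is at most three times its
current value. The contraction of a gradient step then outweighs both errors.

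\begin{theorem}\label{thm:convex}
If $\eta\le\min\{\frac1{2L},\frac{b\mu}{135L^2}\}$, $\alpha^2\le\mu^2/128$ and $K\ge3/(\eta\mu)$, then
\[
\E\|\tx_S-x^*\|^2\le\max\big\{4^{-S}\|x_0-x^*\|^2,\ 9\sigma^2/\mu^2\big\}.
\]
\end{theorem}

\subsection{Query complexity analysis}
The values of $\eta$, $K$ and $A$ below are those of \cite{source}.

\begin{corollary}\label{cor:convex}
Let $1\le b\le135L/(2\mu)$, $S=\lceil\log_4(2+\|x_0-x^*\|^2/\varepsilon)\rceil$, and
\[
\eta=\frac{b\mu}{135L^2},\quad K=\Big\lceil\frac{540L^2}{b\mu^2}\Big\rceil,\quad
A=\min\Big\{n,\Big\lceil\frac{128B_G^4L_F^2}{\mu^2}\Big\rceil\Big\},\quad
D=\min\Big\{n,\Big\lceil\frac{9H}{\varepsilon\mu^2}\Big\rceil\Big\}.
\]
Then $\E\|\tx_S-x^*\|^2\le\varepsilon$ and $\E f(\tx_S)-f(x^*)\le L\varepsilon/2$, with query complexity
\[
\cO\Big(\Big(\min\Big\{n,\frac1{\varepsilon\mu^2}\Big\}
+\frac{L^2}{b\mu^2}\min\Big\{n,\frac1{\mu^2}\Big\}\Big)\log\frac1\varepsilon\Big).
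\]
\end{corollary}

\section{SC-SCSG for the non-convex composition problem}\label{sec:nonconvex}
We now drop convexity and suppose that $f(x_0)-\inf f\le\Delta$ for some $0<\Delta<\infty$.

\subsection{Convergence analysis}
The vectors $\xi_t$ are orthogonal, so their contribution to $x_t-\tx_s$ grows like $\sqrt K$
rather than $K$. They also vanish from the first-order term of the expected descent. These two
facts allow epochs of length $\eta^{-3/2}$.

\begin{theorem}\label{thm:nonconvex}
If
\begin{equation}\label{eq:cond}
L\eta+K(K-1)\eta^2\Big(8\alpha^2+\frac{2L^3\eta}b\Big)\le\frac12,
\end{equation}
then
\[
\E\|\nabla f(\hat x)\|^2\le\frac{2(f(x_0)-\inf f)}{\eta KS}+\frac87\sigma^2 .
\]
\end{theorem}

\subsection{Query complexity analysis}
We first give parameters for an arbitrary step size, and then choose the step size.

\begin{corollary}\label{cor:param}
Let $\eta\le1/(4L)$ and
\[
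A=\min\Big\{n,\Big\lceil\frac{4bB_G^4L_F^2}{L^3\eta}\Big\rceil\Big\},\quad
D=\min\Big\{n,\Big\lceil\frac{3H}\varepsilon\Big\rceil\Big\},\quad
K\le\frac{\sqrt b}{4(L\eta)^{3/2}},\quad KS\ge\frac{4\Delta}{\eta\varepsilon}.
\]
Then $\E\|\nabla f(\hat x)\|^2\le\varepsilon$.
\end{corollary}

\begin{corollary}\label{cor:nonconvex}
Let $m=\min\{n,1/\varepsilon\}$ and $1\le b\le m^{2/3}$. In Corollary~\ref{cor:param}, take
$\eta=b^{3/5}m^{-2/5}/(4L)$, the largest allowed $K$, and the smallest allowed $S$. The query
complexity is
\[
\cO\Big(\frac{m^{4/5}}{b^{1/5}\varepsilon}\Big)
=\cO\Big(\frac1{b^{1/5}}\min\Big\{\frac1{\varepsilon^{9/5}},\frac{n^{4/5}}\varepsilon\Big\}\Big).
\]
\end{corollary}
\begin{proof}
The bound on $b$ gives $\eta\le1/(4L)$. We have $K=\lfloor2m^{3/5}b^{-2/5}\rfloor\ge2$,
$A=\cO((bm)^{2/5})$ and $D=\cO(m)$, so $D+KA=\cO(m)$. Also $\eta K\ge(bm)^{1/5}/(4L)$ and
$(bm)^{1/5}\varepsilon\le1$. Hence
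$S=\lceil4\Delta/(\eta K\varepsilon)\rceil=\cO(1/((bm)^{1/5}\varepsilon))$.
\end{proof}

\section{Mini-batch version of SC-SCSG}\label{sec:mini}
Corollaries~\ref{cor:convex} and~\ref{cor:nonconvex} contain all three results of
Section~\ref{sec:results}, so the mini-batch version needs no separate proof. For $b\le n$, their
bounds remain valid when the $4b$ queries per step are counted. Indeed,
$b=\cO(\min\{n,\mu^{-2}\})$ in Corollary~\ref{cor:convex}, and $Kb\le2(bm)^{3/5}\le2m$ in
Corollary~\ref{cor:nonconvex}.

The upper limits on $b$ say exactly that $\eta\le1/(2L)$ and $\eta\le1/(4L)$, respectively. A limit
of this order is necessary. If $N=M=1$, $G_j(x)=x$ and $F_i=\phi$ for all $i,j$, then SC-SCSG is
gradient descent on $\phi$. Let $\eta>2$. For $\phi(w)=w^2/2$ it diverges from every $x_0\ne0$. For
the Huber function, defined by $\phi'(w)=\max\{-1,\min\{w,1\}\}$, it moves from
$x_0=\eta/(2\eta-2)$ into the cycle $\pm\eta/2$, on which $|f'|=1$. In both examples $L=1$.

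\section{Conclusion}\label{sec:concl}
The query complexity of SC-SCSG rests on one property of its estimated gradient: the error is a
martingale difference of size $Lr_t/\sqrt b$ plus a remainder of size $\alpha r_t+\sigma$. One
induction and one unweighted sum turn this into the convex and non-convex bounds. The same two
proofs apply to any snapshot method that satisfies Lemma~\ref{lem:split}.

{\small
\begin{thebibliography}{99}
\bibitem{wang} M. Wang, E. X. Fang and H. Liu. Stochastic compositional gradient descent:
algorithms for minimizing compositions of expected-value functions. \emph{Math. Program.}, 2017.
\bibitem{lian} X. Lian, M. Wang and J. Liu. Finite-sum composition optimization via variance
reduced gradient descent. \emph{AISTATS}, 2017.
\bibitem{source} L. Liu, J. Liu, C.-J. Hsieh and D. Tao. Stochastically controlled stochastic
gradient for the convex and non-convex composition problem. arXiv:1809.02505. All comparisons and
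corrections refer to the version of September 2018.
\bibitem{reddi} S. J. Reddi, A. Hefny, S. Sra, B. P\'oczos and A. Smola. Stochastic variance
reduction for nonconvex optimization. \emph{ICML}, 2016.
\bibitem{huo} Z. Huo, B. Gu, J. Liu and H. Huang. Accelerated method for stochastic composition
optimization with nonsmooth regularization. arXiv:1711.03937.
\bibitem{lili} Z. Li and J. Li. A simple proximal stochastic gradient method for nonsmooth
nonconvex optimization. \emph{NeurIPS}, 2018.
\bibitem{svrg} R. Johnson and T. Zhang. Accelerating stochastic gradient descent using predictive
variance reduction. \emph{NIPS}, 2013.
\bibitem{llt} L. Liu, J. Liu and D. Tao. Variance reduced methods for non-convex composition
optimization. arXiv:1711.04416.
\bibitem{lei} L. Lei, C. Ju, J. Chen and M. I. Jordan. Non-convex finite-sum optimization via SCSG
methods. \emph{NIPS}, 2017. See also L. Lei and M. I. Jordan, Less than a single pass:
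stochastically controlled stochastic gradient, \emph{AISTATS}, 2017.
\bibitem{zhang} J. Zhang and L. Xiao. A stochastic composite gradient method with incremental
variance reduction. \emph{NeurIPS}, 2019.
\bibitem{yuan} H. Yuan, X. Lian and J. Liu. Stochastic recursive variance reduction for efficient
smooth non-convex compositional optimization. arXiv:1912.13515.
\bibitem{ah} Z. Allen-Zhu and E. Hazan. Variance reduction for faster non-convex optimization.
\emph{ICML}, 2016.
\bibitem{page} Z. Li, H. Bao, X. Zhang and P. Richt\'arik. PAGE: a simple and optimal probabilistic
gradient estimator for nonconvex optimization. \emph{ICML}, 2021.
\bibitem{async} X. Lian, Y. Huang, Y. Li and J. Liu. Asynchronous parallel stochastic gradient for
nonconvex optimization. \emph{NIPS}, 2015.
\bibitem{delay} H. R. Feyzmahdavian, A. Aytekin and M. Johansson. A delayed proximal gradient
method with linear convergence rate. \emph{IEEE MLSP}, 2014.
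\bibitem{nesterov} Y. Nesterov. \emph{Introductory Lectures on Convex Optimization}. Kluwer, 2004.
\end{thebibliography}}

\appendix
\section{Technical tool}\label{app:tool}
\begin{proof}[Proof of Lemma~\ref{lem:sample}]
(i) The case $B=n$ is trivial. Otherwise put $\nu=\frac1n\sum_j\|z_j-\bar z\|^2$ and expand
$\|\sum_{j\in\cB}(z_j-\bar z)\|^2$. Each of the $B$ diagonal terms has mean $\nu$. Each cross term
has mean $0$ with replacement and $-\nu/(n-1)$ without. Finally,
$\nu=\frac1n\sum_j\|z_j\|^2-\|\bar z\|^2$.

(ii) Write $z_{ij}=a_i+y_{ij}$ with $a_i=\frac1n\sum_jz_{ij}$. Given $\cD_2$, the average $y_\cD$
has mean zero, so it is orthogonal to $a_{\cD_2}$. Apply (i) to $(a_i)_i$. For $y_\cD$, use Jensen's
inequality over $i\in\cD_2$ and apply (i) to each row $(y_{ij})_j$. This gives
\[
\E\|z_\cD\|^2=\E\|a_{\cD_2}\|^2+\E\|y_\cD\|^2
\le\frac{\delta_D}{n^2}\sum_{i,j}\big(\|a_i\|^2+\|y_{ij}\|^2\big)
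=\frac{\delta_D}{n^2}\sum_{i,j}\|z_{ij}\|^2.\qedhere
\]
\end{proof}

\section{Bounds for the estimated gradient}
\begin{proof}[Proof of Lemma~\ref{lem:split}]
Drop the index $s$, and define
\[
v_t^\circ=p_\cI(x_t,G(x_t))-p_\cI(\tx,G(\tx))+\nabla f(\tx),\qquad
\xi_t=v_t^\circ-\nabla f(x_t),\qquad e_t=v_t-v_t^\circ .
\]
Given $\cF_t$, the vector $\xi_t$ is the centered average of $b$ independent copies of
$p_{ij}(x_t,G(x_t))-p_{ij}(\tx,G(\tx))$, which has norm at most $L\|x_t-\tx\|$. This proves the
claims about $\xi_t$.

Each $p_{ij}$ is $B_GL_F$-Lipschitz in its second argument. Replacing the estimated inner value by
the exact one in each of the three terms of $v_t$ therefore gives
\[
\|e_t\|\le B_GL_F\big(\|\hat G_t-G(x_t)\|+2\|\tilde G-G(\tx)\|\big)
+\|p_\cD(\tx,G(\tx))-\nabla f(\tx)\| .
\]
Moreover, $\hat G_t-G(x_t)=(z_\cA-\bar z)+(\tilde G-G(\tx))$, where $z_j=G_j(x_t)-G_j(\tx)$ has norm
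at most $B_G\|x_t-\tx\|$. Apply Lemma~\ref{lem:sample} to $\cA$ given $\cF_t$, and to $\cD_1$ and
$\cD$ given $\tx$:
\begin{gather*}
\nE{z_\cA-\bar z}\le B_G\sqrt{\delta_A}\,r_t,\qquad
\nE{\tilde G-G(\tx)}\le\sqrt{\delta_DH_1},\\
\nE{p_\cD(\tx,G(\tx))-\nabla f(\tx)}\le\sqrt{\delta_DH_2}.
\end{gather*}
The triangle inequality for $\nE{\cdot}$ now gives $\nE{e_t}\le\alpha r_t+\sigma$.
\end{proof}

\section{Proofs for the convex composition problem}
We use the classical contraction of a gradient step:
$\|x-\eta\nabla f(x)-x^*\|\le(1-\eta\mu)\|x-x^*\|$ for $\eta\le1/(2L)$. It is the case
$\psi=\frac12\|\cdot\|^2-\eta f$, $c=1-\eta\mu$ of \cite[Theorem~2.1.5]{nesterov}, which says that
$\nabla\psi$ is $c$-Lipschitz if
$0\le\psi(y)-\psi(x)-\langle\nabla\psi(x),y-x\rangle\le\frac c2\|y-x\|^2$ for all $x,y$.

\begin{proof}[Proof of Theorem~\ref{thm:convex}]
Let $d_t=\nE{x_t-x^*}$ and $\theta=\eta\mu\le1/2$. Since $\xi_t$ is orthogonal to the
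$\cF_t$-measurable vector $x_t-\eta\nabla f(x_t)-x^*$, Lemma~\ref{lem:split} gives
\begin{equation}\label{eq:step}
d_{t+1}\le\sqrt{(1-\theta)^2d_t^2+\eta^2L^2r_t^2/b}+\eta(\alpha r_t+\sigma).
\end{equation}
We show by induction that
\[
d_t\le R_t:=\max\{2^{-t/K}d_0,\ 3\sigma/\mu\}.
\]
This is clear for $t=0$. Suppose it holds up to a step $t$ in epoch $s$. Then
$r_t\le d_t+d_{sK}\le3R_t$. The hypotheses give $9\eta^2L^2/b\le\theta/15$ and
$3\eta\alpha\le4\theta/15$, and the definition of $R_t$ gives $\eta\sigma\le\theta R_t/3$. Hence
\[
\frac{d_{t+1}}{R_t}\le\sqrt{(1-\theta)^2+\frac\theta{15}}+\frac{4\theta}{15}+\frac\theta3
\le1-\frac\theta3\le1-\frac1K\le2^{-1/K}.
\]
Here the square root is at most $1-\theta+\theta/15$ because $2(1-\theta)\ge1$. (If $R_t=0$, then
$d_{t+1}=0$ by \eqref{eq:step}.) Thus $d_{t+1}\le R_{t+1}$. Take $t=SK$ and square.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:convex}]
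We have $\eta\le1/(2L)$, $K=\lceil4/(\eta\mu)\rceil$, $\alpha^2\le\mu^2/128$ and
$9\sigma^2/\mu^2\le\varepsilon$, where we used $\delta_n=0$. Theorem~\ref{thm:convex} bounds the
distance, and $f(x)-f(x^*)\le\frac L2\|x-x^*\|^2$ bounds the function value. Since
$K\le5/(\eta\mu)$, substitution in $S(D+KA)$ gives the complexity.
\end{proof}

\section{Proofs for the non-convex composition problem}\label{app:nonconvex}
\begin{proof}[Proof of Theorem~\ref{thm:nonconvex}]
Let $\tau=K(K-1)\eta^2$ and $\lambda=8\alpha^2+2L^3\eta/b$, so that \eqref{eq:cond} reads
$L\eta+\tau\lambda\le1/2$. Put $g_t=\nabla f(x_t)+e_t$, so that $v_t=g_t+\xi_t$. Fix an epoch $s$,
and let $P=\sum_t\E\|g_t\|^2$ and $Q=\sum_tr_t^2$, summed over its $K$ steps.

\emph{Distance from the snapshot.} The vector $x_{sK+k}-\tx_s$ is $-\eta$ times a sum of $k$ terms
$g_t+\xi_t$. Cauchy--Schwarz for the $g_t$ and orthogonality of the $\xi_t$ give
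\[
r_{sK+k}^2\le2\eta^2kP+2\eta^2L^2Q/b .
\]
Summing over $1\le k\le K-1$ and using $r_{sK}=0$, we get $Q\le\tau P+2(K-1)\eta^2L^2Q/b$. By the
AM--GM inequality,
\[
2(K-1)\eta^2L^2/b\le L\eta+(K-1)^2(L\eta)^3/b^2\le L\eta+\tau\lambda\le1/2 .
\]
Therefore $Q\le2\tau P$, and so
\begin{equation}\label{eq:drift}
\lambda Q\le(1-2L\eta)P .
\end{equation}

\emph{Descent.} Since $\nabla f$ is $L$-Lipschitz,
\[
f(x_{t+1})\le f(x_t)-\eta\langle\nabla f(x_t),g_t+\xi_t\rangle+L\eta^2\big(\|g_t\|^2+\|\xi_t\|^2\big).
\]
We have $\E\langle\nabla f(x_t),\xi_t\rangle=0$ and
$2\langle\nabla f(x_t),g_t\rangle=\|\nabla f(x_t)\|^2+\|g_t\|^2-\|e_t\|^2$. Hence
\[
\E\|\nabla f(x_t)\|^2\le\frac2\eta\E[f(x_t)-f(x_{t+1})]-(1-2L\eta)\E\|g_t\|^2
+\E\|e_t\|^2+2L\eta\,\E\|\xi_t\|^2 .
\]
By Lemma~\ref{lem:split} and $(\alpha r_t+\sigma)^2\le8\alpha^2r_t^2+\frac87\sigma^2$, the last two
terms total at most $\lambda r_t^2+\frac87\sigma^2$. Sum over the epoch and add \eqref{eq:drift}.
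Both $P$ and $Q$ cancel, leaving
\[
\sum_t\E\|\nabla f(x_t)\|^2\le\frac2\eta\E[f(\tx_s)-f(\tx_{s+1})]+\frac87K\sigma^2 .
\]
Sum over $s$ and divide by $KS$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:param}]
The choice of $A$ gives $8\alpha^2\le2L^3\eta/b$. The left side of \eqref{eq:cond} is then at most
$\frac14+4K^2(L\eta)^3/b\le\frac12$. Theorem~\ref{thm:nonconvex} gives
$\E\|\nabla f(\hat x)\|^2\le\varepsilon/2+8\varepsilon/21\le\varepsilon$.
\end{proof}

\section{Comparison with the original inequalities}\label{app:compare}
The proof of the main result is now complete. This appendix checks that nothing is lost by
bypassing Theorems~1 and~2 of \cite{source}. Let $b=1$, $h>0$, and
\[
V=4B_G^4L_F^2(\delta_A+\delta_D),\qquad V_1=(20B_G^2L_F^2H_1+5H_2)\,\delta_D .
\]
These are the quantities of \cite{source}, also called $W$ and $W_1$ there, except that we have
replaced $H_2\delta_D^2$ by $H_2\delta_D$. We have $4\alpha^2\le V$. Cauchy--Schwarz gives
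$\sigma^2\le(\frac9{20}+\frac15)V_1$, so $\frac87\sigma^2\le\frac45V_1$.

\paragraph{The convex inequality.} Theorem~1 of \cite{source} reads
$\rho_1d_{(s+1)K}^2\le(1/K+\rho_2)d_{sK}^2+\rho_3$, where
\begin{gather*}
\rho_1=\eta\big(2\mu-h-4V/h-(12L^2+10V)\eta\big),\\
\rho_2=\eta\big(4V/h+10(L^2+V)\eta\big),\qquad \rho_3=\eta\big(4/(5h)+2\eta\big)V_1 .
\end{gather*}
It is trivial unless $\rho_1>0$. In that case $\eta<1/(6L)$, $h\eta<1$ and $\rho_1<1$, and in
particular \eqref{eq:step} holds. Square it using
$(a+c)^2\le(1+h\eta)a^2+(1+\frac1{h\eta})c^2$, and insert $r_t^2\le2d_t^2+2d_{sK}^2$:
\begin{align*}
d_{t+1}^2&\le(1-2\eta\mu+h\eta+\eta^2L^2)d_t^2+2\eta^2L^2r_t^2
+(\eta/h+\eta^2)\big(2Vr_t^2+\tfrac45V_1\big)\\
&\le(1-\rho_1)d_t^2+\rho_2d_{sK}^2+\rho_3 .
\end{align*}
Iterating $K$ times and using $\rho_1(1-\rho_1)^K\le1/K$ gives the claim.

\paragraph{The non-convex inequality.} Theorem~2 of \cite{source} reads
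$u_0\E\|\nabla f(\hat x)\|^2\le(f(x_0)-\inf f)/(KS)+J_0$, where $c_K=0$ and
\begin{gather*}
c_k=c_{k+1}\big(1+(2/h+4hV)\eta+10(L^2+V)\eta^2\big)+2V\eta+5(L^2+V)L\eta^2,\\
u_0=\eta\big(\tfrac12-L\eta-(h+2\eta)c_1\big),\qquad
J_0=\tfrac45\big(\tfrac12+hc_1\big)V_1\eta+(L+2c_1)V_1\eta^2 .
\end{gather*}
It is trivial unless $u_0>0$. With $\tau,\lambda$ as in Appendix~\ref{app:nonconvex}, we have
$c_k\ge(1+2\eta/h)c_{k+1}+\eta\lambda$. By Bernoulli's inequality,
\[
(h+2\eta)c_1\ge\eta\lambda\sum_{l=0}^{K-2}(h+2\eta)(1+2l\eta/h)
\ge\eta\lambda\sum_{l=0}^{K-2}2\eta(l+1)=\tau\lambda .
\]
So $u_0>0$ implies \eqref{eq:cond}. The claim follows from Theorem~\ref{thm:nonconvex}, because
$u_0\le\eta/2$ and $J_0\ge\frac25\eta V_1$.

\paragraph{The three repairs.} First, the change from $\delta_D^2$ to $\delta_D$ is necessary. The
factor $1/D^2$ comes from Lemma~2 of \cite{source}, but the $D^2$ pairs in $\cD$ are dependent. Take
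$N=M=1$, $n$ even, $G_j(x)=x$ and $F_i(w)=\phi(w)+(-1)^iw$, with $\phi$ the Huber function. All the
non-convex assumptions of \cite{source} hold, with $L=1$, $H_1=0$ and $H_2=1$. Sample with
replacement, with $A=D<n$, $x_0=0$, $\eta=1/4$, $K=1$ and $S=2$. Then $x_0$ minimizes $f$, and
$-4x_1$ is an average of $D$ independent signs. Thus $u_0\E|f'(\hat x)|^2=1/(512D)$, whereas the
uncorrected bound is $\cO(D^{-2})$.

Second, the proof of Lemma~3 of \cite{source} applies the sampling bound for $\cD_1$ at the current
iterate, which depends on $\cD_1$. Our Lemma~\ref{lem:split} evaluates $\cD_1$ only at the snapshot.
Third, the proof of Theorem~1 of \cite{source} identifies the average of $d_t^2$ over an epoch with
its value at the next snapshot, although that snapshot is the last iterate. Our argument bounds the
last iterate directly. None of these repairs changes the order of the query complexity.

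\end{document}
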